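# Diurnal correlation and the aggregation of intraday volatility curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot variances and covariances are often modeled as a deterministic time-of-day curve times a stationary process. We ask when the variance of a portfolio of such assets is again of this form. The stationary components are assumed linearly independent, the weights are deterministic, and stationarity is meant in the second-order sense. For two assets, we give a complete classification. The shares of expected portfolio variance due to the two variances and the covariance must either be constant or move along an ellipse, driven by an elliptic function of order two or by a rational function of degree at most two in $t$ or $e^{\lambda t}$. Each such share curve works for a suitable stationary component, provided the mean correlation is bounded away from $\pm1$. If the diurnal correlation curve is not constant, at most two constant-weight mixtures of the assets keep the multiplicative form, and this bound is attained. With any number of assets, diurnal correlation in a single pair destroys the multiplicative form for almost every constant-weight portfolio.

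## 1 Introduction

Risk is carried in portfolios, but it is usually modeled asset by asset. A volatility model that is used at both levels should survive the passage from one to the other. For GARCH processes, this was examined by Nijman and Sentana (1996). In seasonal adjustment, the conflict between preserving sums and preserving products goes back to Lovell (1963).

At the intraday horizon, the standard model of the spot variance is
$$
\sigma_t^2=\sigma_{u,t}^2\,\sigma_{sv,t}^2, \tag{1}
$$
where $\sigma_u$ is a deterministic curve and $\sigma_{sv}$ is stationary (Andersen and Bollerslev, 1997). It is applied both to single stocks and to indexes. Christensen, Hounyo, and Podolskij (2018) study the variation that remains after $\sigma_u$ is removed. Andersen, Thyrsgaard, and Todorov (2019) test (1) and reject it for the S&P 500.

Christensen, Hounyo, and Liu (2026), henceforth CHL, extend (1) to the spot covariance matrix:
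$$
c_t=c_{u,t}\odot c_{sv,t},\qquad c_{u,t}^{XY}=\sigma_{u,t}^X\sigma_{u,t}^Yk_{u,t}. \tag{2}
$$
Here $\odot$ is the entrywise product and $k_u$ is the diurnal correlation curve. They test whether $k_u$ is constant, and find that it rises through the day and jumps at announcement times. Hansen and Luo (2023) report a similar rise, and Guo, Jiang, and Liu (2026) develop inference for the mean correlation curve without assuming (2).

The sample of CHL contains an index fund as well as stocks, and their application is a hedged position. Both are portfolios. This raises a question: if the assets obey (2), which portfolios obey (1)? It is elementary that a sum of terms with different curves need not factorize. To our knowledge, the cases in which it does have not been determined.

In this paper, we determine them for two assets. We assume that the entries of $c_{sv}$ are second-order stationary and linearly independent, and we let the weights depend on the time of day. Diurnal volatility alone is harmless, since rebalancing can undo it. Diurnal correlation cannot be undone in this way, and one might expect it to exclude (1) altogether. It does not. There is a finite-dimensional family of exceptions, whose generic member is an elliptic function of the time of day. We prove that there are no others, assuming only that the curves and weights are continuous almost everywhere.

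The exceptions are fragile. When $k_u$ is not constant, at most two constant-weight mixtures factorize. The position hedged at the best time-of-day ratio factorizes if and only if $|k_u|$ is constant. Thus, up to sign, the null hypothesis of CHL is equivalent to the validity of the univariate model for the hedging error.

The trigonometric exceptions are the quadrature representation of a stationary signal (Rice, 1945); see Lenart (2024) for recent work. The link between biquadratic relations and elliptic functions is due to Euler (see Baxter, 1982, Chapter 15). Analytic solutions of related addition-type equations are classified by Braden and Buchstaber (1997). In our equation, the coefficients are an unknown continuous function of the lag, need not be symmetric, and must form an autocovariance function. Analyticity of the solution is a conclusion.

Section 2 sets up the model. Section 3 contains the classification, and Section 4 treats constant weights. Section 5 considers more assets and several days. Section 6 applies the results to hedging, and Section 7 concludes. The proofs are in the Appendix.

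## 2 Theoretical setup

Let $c_t$ be the spot covariance matrix of $d\ge2$ log-prices during a trading day $I=(0,1)$. Only this positive semidefinite process matters below, so drift, price jumps, and leverage are unrestricted.

**Assumption (F).** $c_t=\bar c_t\odot S_t$, where $\bar c$ is deterministic, continuous almost everywhere, and has a positive diagonal. Every entry of $S_t$ has mean one.

This is (2), normalized so that $\bar c_t=\mathbb E[c_t]$. The normalization is available when the entries of $c_{sv}$ have nonzero means, as CHL assume. Their Riemann integrable curves are continuous almost everywhere. For a pair $X,Y$, the *mean correlation*
$$
\bar\rho_t=\bar c_t^{XY}\big/\sqrt{\bar c_t^X\bar c_t^Y}
$$
is a nonzero constant multiple of $k_{u,t}$.

From now on, we regard $S_t$ as the vector of its distinct entries. For $d=2$, the order is $(X,XY,Y)$.

**Assumption (S).** $S$ is mean-square continuous, and $M(h)=\mathbb E[S_{t+h}S_t^\top]$ does not depend on $t$.

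**Assumption (R).** $M(0)$ is positive definite.

Assumption (S) permits long memory, rough paths, and jumps at random times. Assumption (R) says that the entries of $S_t$ satisfy no exact homogeneous linear relation. It holds in the simulation design of CHL. Some condition of this kind is needed: if all entries of $S_t$ are equal, every portfolio obeys (1).

A *portfolio* is a deterministic weight function $w_t\in\mathbb R^d\setminus\{0\}$ that is continuous almost everywhere. Its spot variance is $V_t=w_t^\top c_tw_t$. By (R), $m_t=\mathbb E[V_t]>0$, and hence $|\bar\rho_t|<1$. We say that the portfolio *factorizes* if $V_t/m_t$ is second-order stationary on $I$. This is the second-order form of (1), so our necessary conditions also apply under strict stationarity.

Write $V_t/m_t=a_t^\top S_t$. We call $a$ the *share curve*. Its coordinates sum to one, and for $d=2$,
$$
a_t=\frac1{m_t}\Big((w_t^X)^2\bar c_t^X,\ 2w_t^Xw_t^Y\bar c_t^{XY},\ (w_t^Y)^2\bar c_t^Y\Big)^\top. \tag{3}
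$$
The portfolio factorizes if and only if, for some function $r$,
$$
a_{t+h}^\top M(h)\,a_t=r(h),\qquad t,\,t+h\in I. \tag{4}
$$

Constant shares always solve (4). If $k_u$ is constant, they are delivered by the weights $(1/\sigma_{u,t}^X,\,x/\sigma_{u,t}^Y)$, for any $x$. However, whenever both weights are nonzero,
$$
\bar\rho_t^2=\frac{(a_t^{XY})^2}{4a_t^Xa_t^Y}. \tag{5}
$$
So if $|k_u|$ varies, no portfolio that always holds both assets has constant shares.

## 3 Portfolios that factorize

### 3.1 Classification

Let $d=2$, and let $\mathbf 1$ be the vector of ones. We call a share curve *exceptional* if
$$
a_t=e_0+e_1\cos\alpha_t+e_2\sin\alpha_t, \tag{6}
$$
where $e_0,e_1,e_2$ is a basis of $\mathbb R^3$ with $\mathbf 1^\top e_0=1$ and $\mathbf 1^\top e_1=\mathbf 1^\top e_2=0$, and where $y_t=\tan(\alpha_t/2)\in\mathbb R\cup\{\infty\}$ is the restriction to $I$ of one of the following:

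- (i) an elliptic function of order two;
- (ii) a rational function of degree one or two in $e^{\lambda t}$, with $\lambda\in\mathbb C\setminus\{0\}$;
- (iii) a rational function of degree one or two in $t$.

Each class is invariant under Möbius transformations of $y$. In case (i), $\dot\alpha^2$ is a trigonometric polynomial in $\alpha$ of degree at most two. The motion of a pendulum is an example.

**Theorem 3.1.** *Let $d=2$.*

*(a) Suppose that Assumptions (F), (S), and (R) hold. If a portfolio factorizes, its share curve is constant or exceptional.*

*(b) Let $\bar c$ be as in Assumption (F), with $\sup_t|\bar\rho_t|<1$, and let $w$ be a portfolio whose share curve is constant or exceptional. Then there is a bounded, strictly stationary, geometrically $\alpha$-mixing process $S$, satisfying (F), (S), and (R), such that $\bar c_t\odot S_t$ is positive definite and the portfolio factorizes.*

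The ellipse comes from (4) at lag zero. The remaining lags determine how it is traversed. Exceptional curves are real analytic, so (5) gives the following.

**Corollary 3.1.** *Suppose that $d=2$ and that (F), (S), and (R) hold. If some portfolio whose weights never vanish factorizes, then $k_u^2$ is real analytic on $I$.*

A single jump or kink in $k_u^2$ therefore rules out every such portfolio, whatever the volatility curves and the dynamics of $S$.

### 3.2 Examples

The next two examples factorize in the strict sense as well.

**Example 3.1.** Take $\alpha_t=2\pi t$ in (6), with $\sup_t|\bar\rho_t|<1$. Let $\Theta$ be a stationary Brownian motion on the circle. For small $\epsilon>0$, define $S$ by
$$
(e_0,e_1,e_2)^\top S_t=(1,\ \epsilon\cos\Theta_t,\ \epsilon\sin\Theta_t)^\top.
$$
Then $V_t/m_t=1+\epsilon\cos(\Theta_t-2\pi t)$, which is strictly stationary.

**Example 3.2.** Let $\mathrm{sn}$, $\mathrm{cn}$, and $\mathrm{dn}$ be the Jacobi functions with modulus $\kappa\in(0,1/\sqrt5)$, with time rescaled so that $\mathrm{sn}$ has period one. They satisfy (Whittaker and Watson, 1927, Chapter XXII)
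$$
\mathrm{dn}(t+h)\,\mathrm{dn}(t)+\kappa^2\,\mathrm{cn}(h)\,\mathrm{sn}(t+h)\,\mathrm{sn}(t)=\mathrm{dn}(h). \tag{7}
$$
Let $U$ and $U'$ be independent, centered, stationary Gaussian processes with covariances $e^{-|h|}$ and $e^{-|h|}\mathrm{cn}(h)$. The latter is a covariance because $\mathrm{cn}$ has nonnegative Fourier coefficients.

Let $c_{sv,t}$ be the Wishart matrix obtained by summing the outer products of two independent copies of $(U_t/2+U_t'/4,\ U_t/2-U_t'/4)$. Set
$$
k_u=1,\qquad\sigma_u^X=\mathrm{dn}+2\kappa\,\mathrm{sn},\qquad\sigma_u^Y=\mathrm{dn}-2\kappa\,\mathrm{sn}.
$$
The spot variance of $X+Y$ is the sum of squares of two independent copies of $\mathrm{dn}(t)U_t+\kappa\,\mathrm{sn}(t)U_t'$. By (7), this Gaussian process is stationary. Each asset has a diurnal pattern, but the variance of their sum is strictly stationary.

## 4 Constant weights

A *static mixture* is a portfolio $w=(1,x)$ with a constant $x\ne0$.

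**Theorem 4.1.** *Let $d=2$. In (a) and (b), suppose that (F), (S), and (R) hold.*

*(a) Suppose that $\bar c_t$ takes at least five pairwise nonproportional values. If $\mathbb E[V_t^2]/m_t^2$ is constant for three static mixtures, then $|k_u|$ is constant.*

*(b) If three static mixtures factorize, then $k_u$ is constant and $\log(\sigma_{u,t}^X/\sigma_{u,t}^Y)$ is affine in $t$.*

*(c) If $\bar c$ is as in (F), $\bar\rho$ is a constant with $0<|\bar\rho|<1$, and $\log(\sigma_{u,t}^X/\sigma_{u,t}^Y)$ is affine, there is an $S$ as in Theorem 3.1(b) for which all static mixtures factorize.*

*(d) There is a model satisfying (F), (S), and (R), with a positive, nonconstant, periodic $k_u$, in which both $X+Y$ and $X-Y$ factorize.*

Part (a) uses only the marginal distribution of the deseasonalized variance. Invariance of that distribution over the day is the restriction examined by Andersen, Thyrsgaard, and Todorov (2019). Under the assumptions of (a), with finite second moments as in (S), a nonconstant $|k_u|$ makes this restriction fail for all but at most two static mixtures.

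## 5 Extensions

### 5.1 More than two assets

For $d>2$, we do not have a full classification, but much of the rigidity persists. A curve is *piecewise analytic* if it has finitely many pieces, each of which extends analytically to a neighborhood of its closed interval. An *exponential polynomial* is a finite linear combination of terms $t^je^{\lambda t}$.

**Theorem 5.1.** *Let $d\ge2$, and suppose that (F), (S), and (R) hold.*

*(a) The share curve of a portfolio that factorizes is continuous. If it is piecewise analytic, it is analytic on $I$.*

*(b) Suppose that $M(h)=Ce^{hK}D$ for $0\le h<1$ and some matrices $C,K,D$. Then each share of a portfolio that factorizes is a ratio of exponential polynomials and is analytic on $I$.*

*(c) The constant vectors $w\in\mathbb R^d$ that factorize form a Lebesgue null set, unless every pair of assets has a constant $k_u$ and an affine log-ratio of diurnal volatilities.*

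The condition in (b) holds when $S$ is an affine function of a finite-dimensional, square-integrable stationary state whose conditional mean solves a linear differential equation. This includes the usual Wishart diffusions and matrix Ornstein–Uhlenbeck processes. By (5), the regularity in (a) and (b) passes to $k_u^2$ for every pair whose weights never vanish.

### 5.2 Several days

We have used stationarity only within the day, so overnight gaps are allowed. The proofs apply to any bounded open interval.

Suppose instead that trading days are placed end to end, as in CHL, that the curves and weights are periodic, and that stationarity is required across days. Theorem 5.1(a), applied on $(0,2)$, makes the shares continuous from the close to the next open. Hence, if $|k_u|$ is monotone and nonconstant over the day for some pair, no portfolio with nonvanishing weights in that pair factorizes.

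## 6 Implications for risk management

Consider a long position in $X$, hedged with $Y$ at the deterministic ratio $\bar c_t^{XY}/\bar c_t^Y$ that minimizes expected spot variance. The hedging error has
$$
\frac{V_t}{m_t}=S_t^X+\frac{\bar\rho_t^2}{1-\bar\rho_t^2}\big(S_t^X-2S_t^{XY}+S_t^Y\big). \tag{8}
$$
The diurnal volatility curves have canceled.

**Corollary 6.1.** *Suppose that $d=2$ and that (F), (S), and (R) hold.*

*(a) The hedged position factorizes if and only if $|k_u|$ is constant.*

*(b) If $\sigma_u^X$ and $\sigma_u^Y$ are proportional, a static mixture factorizes if and only if $k_u$ is constant.*

Thus, when $|k_u|$ varies, no time-of-day scaling makes the variance of the hedging error stationary. Part (b) covers the Monte Carlo design of CHL: under each of their alternatives, no static mixture obeys (1).

## 7 Conclusion

Under a rank condition, diurnal correlation is the obstruction to carrying the multiplicative model from assets to portfolios. For two assets, the only way around it is the family of share curves in Theorem 3.1.

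Three limitations remain. The converse in Theorem 3.1 concerns second-order stationarity, and we establish strict stationarity only in examples. For more than two assets, we give necessary conditions only. Lastly, the results say when factorization fails, but not by how much; the departure may be small in a diversified index.

## Appendix A: Proofs

We write $\|b\|_0^2=b^\top M(0)b$. Note that $M$ is continuous and $M(-h)=M(h)^\top$. We begin with three lemmas. The first two hold for any $d$.

**Lemma A.1.** *If (4) holds, then $a$ and $r$ are continuous, and $a_t$ lies in*
$$
\mathcal E=\{b:\mathbf 1^\top b=1,\ \|b\|_0^2=r(0)\}.
$$

*Proof.* Setting $h=0$ gives $a_t\in\mathcal E$, so $a$ is bounded. Moreover,
$$
\|a_{t+h}-a_t\|_0^2=2\{r(0)-r(h)\}+2a_{t+h}^\top\{M(h)-M(0)\}a_t.
$$
As $h\to0$, the last term tends to zero uniformly in $t$. At a common continuity point of $\bar c$ and $w$, so does the left-hand side. Hence $r(h)\to r(0)$. The identity now shows that $a$ is uniformly continuous, and (4) shows that $r$ is continuous. ∎

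**Lemma A.2.** *Suppose that (4) holds and that $a^-$ and $a^+$ are analytic on $(t_0-\eta,t_0+\eta)\subset I$. If $a=a^-$ to the left of $t_0$ and $a=a^+$ to the right, then $a^+=a^-$.*

*Proof.* Fix $0<h<\eta/2$. For $t\in(t_0-h,t_0)$, we have $(a_{t+h}^+)^\top M(h)a_t^-=r(h)$. By analyticity in $t$, this holds for all $|t-t_0|<\eta/2$. Letting $h\downarrow0$ gives $(a_t^+)^\top M(0)a_t^-=r(0)$. Analyticity also gives $\|a_t^\pm\|_0^2=r(0)$. Therefore $\|a_t^+-a_t^-\|_0=0$. ∎

**Lemma A.3.** *Let $d=2$ and $\sup_t|\bar\rho_t|<1$. Let $B(h)$ be a real $3\times3$ matrix, smooth for $|h|<\eta$, with $B(-h)=B(h)^\top$ and with $B(0)$ positive definite on $\{b:\mathbf 1^\top b=0\}$. Then there is an $S$ as in Theorem 3.1(b) under which a portfolio factorizes whenever*
$$
a_{t+h}^\top B(h)a_t=0\qquad\text{for }|h|<\eta,\quad t,\,t+h\in I.
$$

*Proof.* Choose $\beta$ so large that $G(h)=B(h)+\beta\mathbf 1\mathbf 1^\top$ is positive definite at zero. Let $\chi$ be a smooth even function with compact support in $(-\eta,\eta)$ and $\chi(0)=1$. Let $\widehat G$ be the Fourier transform of $\chi G$. For $\Lambda>0$, define the Hermitian matrix
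$$
W(\lambda)=\frac1{2\pi}\int\frac{\Lambda^2+\lambda^2}{\Lambda^2+(\lambda-\mu)^2}\,\widehat G(\mu)\,d\mu.
$$
The fraction differs from one by at most $|\mu|/\Lambda+\mu^2/\Lambda^2$. Hence $W(\lambda)\to G(0)$ uniformly in $\lambda$ as $\Lambda\to\infty$. Fix $\Lambda$ such that $W$ is bounded and positive definite. The Fourier transform of $e^{-\Lambda|h|}\chi(h)G(h)$ is $2\Lambda W(\lambda)/(\Lambda^2+\lambda^2)$.

Let $\omega$ be Cauchy with scale $\Lambda$. Independently, let $\zeta\in\mathbb C^3$ have independent coordinates, uniform on the unit circle. The process
$$
\xi_t=\sqrt2\,\mathrm{Re}\{e^{i\omega t}W(\omega)^{1/2}\zeta\}
$$
is bounded, centered, and strictly stationary. By Fourier inversion, its autocovariance is $e^{-\Lambda|h|}\chi(h)G(h)$.

Now redraw $(\omega,\zeta)$ independently at the points of a unit-rate Poisson process. This preserves boundedness and stationarity, multiplies the autocovariance by $e^{-|h|}$, and makes $\xi$ geometrically $\alpha$-mixing.

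Set $S=\mathbf 1+\epsilon\xi$. For small $\epsilon$, the matrix $\bar c_t\odot S_t$ is positive definite for all $t$. Moreover,
$$
M(h)=\mathbf 1\mathbf 1^\top+\epsilon^2e^{-(\Lambda+1)|h|}\chi(h)G(h).
$$
Thus (S) and (R) hold, and (4) holds with $r(h)=1+\epsilon^2\beta e^{-(\Lambda+1)|h|}\chi(h)$. ∎

### Proof of Theorem 3.1(a)

Suppose that $a$ is not constant.

**Step 1: A biquadratic relation.** By Lemma A.1, $\mathcal E$ is a nondegenerate ellipse. Parametrize it as in (6), with $e_0,e_1,e_2$ orthogonal with respect to $M(0)$ and $\|e_1\|_0=\|e_2\|_0=\ell$. Write $a[y]$ for the point with $\tan(\alpha/2)=y$. Then $a_t=a[y_t]$ for a continuous, nonconstant function $y_t\in\mathbb R\cup\{\infty\}$.

The coordinates of $(1+y^2)a[y]$ form a basis of the quadratic polynomials. Hence
$$
\Phi_h(z,y)=-\frac{(1+z^2)(1+y^2)}{2\ell^2}\big\{a[z]^\top M(h)a[y]-r(h)\big\}
$$
has degree at most two in each variable. We regard it as a form of bidegree $(2,2)$ on the product of two Riemann spheres. By (4) and Lemma A.1,
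$$
\Phi_h(y_{t+h},y_t)=0,\qquad\Phi_h(z,y)\to\Phi_0(z,y)=(z-y)^2\quad\text{as }h\to0. \tag{A.1}
$$

**Step 2: Analyticity near one point.** Work on a compact interval where $y$ is finite and nonconstant. Take $h_n\downarrow0$, and write
$$
\Phi_{h_n}(y+\delta,y)=A_2(y)\delta^2+A_1(y)\delta+A_0(y).
$$
These polynomials depend on $n$, have degree at most four, and satisfy $A_2\to1$.

Let $Z_n$ collect the zeros of those among $A_0$, $A_1$, $A_2$, and $A_1^2-4A_0A_2$ that do not vanish identically. These sets have bounded size, so along a subsequence they converge to a finite subset $Z$ of the sphere. Choose an interior point $t_0$ at which $y$ is not locally constant and $y_{t_0}\notin Z$. The first hitting time of a suitable level will do. Choose a complex disc $\mathbb D$ around $y_{t_0}$ that misses $Z_n$ for large $n$, and a small interval $J$ around $t_0$ with $y(\bar J)\subset\mathbb D$.

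On $\mathbb D$, the two roots $\delta$ are holomorphic. They coincide everywhere or nowhere, and each vanishes everywhere or nowhere. By continuity in $t$, one of them, say $\delta_n$, satisfies
$$
y_{t+h_n}-y_t=\delta_n(y_t),\qquad t\in J.
$$
If $\delta_n\equiv0$ for infinitely many $n$, then $y$ is constant on $J$. So we may assume that $\delta_n$ has no zeros.

For fixed $\delta$, the polynomial $\Phi_{h_n}(y+\delta,y)$ has degree at most four in $y$. If it vanishes identically, $\delta$ is a constant root, which $\delta_n$ either equals or omits. Hence $\delta_n$ is constant or takes each value at most four times.

Put $\epsilon_n=\delta_n(y_{t_0})$, so that $\epsilon_n\to0$. The fifth root of $\delta_n/\epsilon_n$ that equals one at $y_{t_0}$ omits zero and at least one fifth root of $2$. By Montel's theorem, holomorphic functions that omit two fixed values form a normal family. Along a subsequence, therefore, $\delta_n/\epsilon_n\to v$ locally uniformly, where $v$ is holomorphic and $v(y_{t_0})=1$.

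Shrink $\mathbb D$ and $J$ so that $1/v$ has an injective primitive $\tau$ on $\mathbb D$. Uniformly on $J$,
$$
\tau(y_{t+h_n})-\tau(y_t)=\epsilon_n\{1+o(1)\}.
$$
Summing over steps from $t$ to $s$ gives
$$
\tau(y_s)-\tau(y_t)=(s-t)\frac{\epsilon_n}{h_n}\{1+o(1)\}+o(1).
$$
Since $y$ is not constant on $J$, the ratio $\epsilon_n/h_n$ has a finite nonzero limit, and $\tau(y_t)$ is affine. Thus $y$ is analytic near $t_0$. After rescaling $v$, we have $\dot y=v(y)\ne0$ there.

**Step 3: The differential equation.** Let
$$
\phi_h(y)=\sum_{k\ge0}\frac{h^k}{k!}L^ky,\qquad L=v(y)\,\partial_y,
$$
be the local flow. Then $\Phi_h(\phi_h(y),y)=0$ for small $h$ and $y$ near $y_{t_0}$. There are two cases.

*Case A: $\Phi_h$ is reducible along a sequence of nonzero $h\to0$.* After normalization and passage to a subsequence, the factors converge to factors of $(z-y)^2$ of the same bidegree. So they have bidegree $(1,1)$. One of them vanishes on the graph of $\phi_h$, which is therefore a Möbius map.

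The Schwarzian derivative of $\phi_h$ is $hv'''+O(h^2)$, so $v'''=0$. Thus $y$ solves a Riccati equation with constant coefficients. It is a Möbius function of $t$ or of some $e^{\lambda t}$.

*Case B: $\Phi_h$ is irreducible for all small $h\ne0$.* Every biquadratic that vanishes on the graph of $\phi_h$ is then a multiple of $\Phi_h$.

Expanding this vanishing condition in powers of $y-y_{t_0}$ gives linear equations in the nine coefficients. The equations are analytic in $h$ and have rank eight for small $h\ne0$. Choose eight that are independent for some such $h$. Their vector of signed maximal minors, divided by a suitable power of $h$, is analytic and nonzero at $h=0$. It is proportional to $\Phi_h$ for small $h\ne0$. By (A.1), we may therefore assume that
$$
\Phi_h=(z-y)^2+h\Phi^{(1)}+h^2\Phi^{(2)}+\cdots.
$$

Substitute $z=\phi_h(y)$. The terms of order $h$ give $\Phi^{(1)}=(z-y)\Psi(z,y)$, with $\Psi$ of bidegree $(1,1)$. The terms of order $h^2$ give $v^2+v\Psi(y,y)+\Phi^{(2)}(y,y)=0$. Hence
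$$
v=q+\sqrt P,\qquad\deg q\le2,\quad\deg P\le4.
$$
If $P$ is a square, we again have a Riccati equation, so suppose that it is not. Under Möbius changes of $y$, the polynomials $q$ and $P$ transform as binary forms of degrees two and four, and $\Phi_h$ keeps its form.

We claim that $q$ vanishes at every root of $P$ of odd multiplicity. The argument is an algebraic version of Fuchs's test for movable branch points (Ince, 1926, Chapter XIII).

Move the root to zero, so that $\sqrt P\sim by^\nu$ with $b\ne0$ and $\nu\in\{1/2,3/2\}$. Suppose that $q_0=q(0)\ne0$. For $k\ge1$, write $L^ky=E_k+F_k$, where $E_k\in\mathbb C(y)$ and $F_k\in\sqrt P\,\mathbb C(y)$.

The series $\phi_h$ and its conjugate under $\sqrt P\mapsto-\sqrt P$ are distinct roots of the quadratic $\Phi_h(\cdot,y)$. Its coefficients lie in $\mathbb C[y][[h]]$, and its leading coefficient $1+O(h)$ is a unit of that ring. The squared difference of the roots therefore lies in the ring, so
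$$
\Big(\sum_{k\ge1}F_kh^k/k!\Big)^2\in\mathbb C[y][[h]]. \tag{A.2}
$$

Now $E_1=q$ and $F_1=\sqrt P$, while
$$
E_{k+1}=qE_k'+\sqrt P\,F_k',\qquad F_{k+1}=qF_k'+\sqrt P\,E_k'.
$$
Since $2\nu\ge1$, induction shows that, as $y\to0$,
$$
E_k'=O(|y|^{1-k}),\qquad
\frac{F_k}{k!}=\frac{b\,q_0^{k-1}}{\nu+1}\binom{\nu+1}{k}y^{\nu+1-k}\{1+O(y)\}.
$$
By Vandermonde's convolution, the coefficient of $h^N$ in (A.2) is
$$
\frac{b^2q_0^{N-2}}{(\nu+1)^2}\,y^{2\nu+2-N}\left\{\binom{2\nu+2}{N}-2\binom{\nu+1}{N}+O(y)\right\}.
$$
For $N=2\nu+3$, the first binomial coefficient is zero and the second is not. The coefficient thus has a pole at zero. This contradicts (A.2) and proves the claim.

The binary quartic $P$ has either four or two roots of odd multiplicity.

- If it has four, they are simple and $q=0$. Then $\dot y^2=P(y)$, so $y$ is elliptic of order two.
- If it has two, move them to $0$ and $\infty$. Then $P=y(p_0+p_1y)^2$ and $q=q_1y$. The function $\theta=\sqrt y$ solves the Riccati equation $2\dot\theta=q_1\theta\pm(p_0+p_1\theta^2)$. So $y=\theta^2$ has degree two in $t$ or in some $e^{\lambda t}$.

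In all cases, $y$ agrees near $t_0$ with a function $y^*$ of type (i), (ii), or (iii). This function is meromorphic and real on an interval. Hence $a[y_t^*]$ is real analytic on $\mathbb R$.

**Step 4: Continuation.** Let $(t_1,t_2)$ be the largest interval around $t_0$ on which $y=y^*$. Suppose that $t_2<1$, and rotate $\alpha$ so that $y_{t_2}$ is finite. Fix a small $h>0$.

By analyticity, $y_t^*$ is a root of $\Phi_h(\cdot,y_{t-h}^*)$ for all $t$ near $t_2$. The other root is also analytic near $t_2$, because the leading coefficient is close to one and the sum of the roots is analytic. For $t$ slightly above $t_2$, (A.1) says that $y_t$ is one of these roots.

Two analytic functions either agree identically or differ throughout a right neighborhood of $t_2$. By continuity, $y$ follows one of them on such a neighborhood. Lemma A.2 then gives $y=y^*$ beyond $t_2$, a contradiction. Thus $t_2=1$. The same argument with $h<0$ gives $t_1=0$. ∎

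### Proof of Theorem 3.1(b)

For constant shares, any process supplied by Lemma A.3 works. For an exceptional curve, we construct biquadratics $\Phi_h$, analytic in $h$ near zero, that satisfy (A.1). This property is preserved under Möbius changes of $y$.

In case (i), we may thus take $y_t=\wp(t-t^*)$, a shifted Weierstrass function with invariants $g_2,g_3$. By its addition theorem (Whittaker and Watson, 1927, Chapter XX), we can use
$$
\Phi_h(z,y)=\frac{\{zy+(z+y)\wp(h)+g_2/4\}^2-\{z+y+\wp(h)\}\{4zy\wp(h)-g_3\}}{\wp(h)^2}.
$$
This tends to $(z+y)^2-4zy=(z-y)^2$ as $h\to0$.

In cases (ii) and (iii), write $y=f(\theta)/g(\theta)$, where $\theta=e^{\lambda t}$ or $\theta=t$, and $f,g$ are coprime binary forms of the same degree. Let $T_h\theta=e^{\lambda h}\theta$ or $\theta+h$, respectively. Take the resultant of $f-yg$ and $f\circ T_h-z\,g\circ T_h$, and square it if the degree is one. At $h=0$, this is a nonzero multiple of $(z-y)^2$, which we normalize.

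Now replace $\Phi_h(z,y)$ by the coefficientwise real part of $\{\Phi_h(z,y)+\Phi_{-h}(y,z)\}/2$. Since $y_t$ is real, (A.1) still holds. Define $B(h)$ by
$$
a[z]^\top B(h)a[y]=-\frac{\Phi_h(z,y)}{(1+z^2)(1+y^2)}.
$$
Then $B(-h)=B(h)^\top$ and $a_{t+h}^\top B(h)a_t=0$. At $h=0$, the right-hand side is $\{\cos(\alpha'-\alpha)-1\}/2$, where $\alpha'$ and $\alpha$ correspond to $z$ and $y$. So $B(0)$ has matrix $\mathrm{diag}(-1,1,1)/2$ in the basis $e_0,e_1,e_2$, and Lemma A.3 applies. ∎

For the next proof, we index coordinates by $0,1,2$ and need one more lemma.

**Lemma A.4.** *Let $M$ and $Q\ne0$ be $3\times3$ matrices, and let $x_1,x_2,x_3$ be distinct nonzero reals. Suppose that there are numbers $r_l$ and $\lambda_l\ne0$ such that*
$$
x_l^{i+j}(M_{ij}-r_l)=\lambda_lQ_{ij}\qquad\text{for all }i,j,l.
$$
*Then all nonzero entries of $Q$ have the same value of $i+j$.*

*Proof.* With $k=i+j$, we have $Q_{ij}(\lambda_1x_1^{-k}-\lambda_lx_l^{-k})=r_l-r_1$. Suppose that the $r_l$ are not all equal, say $r_1\ne r_2$. Then no entry of $Q$ vanishes, and for $k=0,\dots,4$,
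$$
(r_3-r_1)(\lambda_1x_1^{-k}-\lambda_2x_2^{-k})=(r_2-r_1)(\lambda_1x_1^{-k}-\lambda_3x_3^{-k}).
$$
The three geometric sequences are linearly independent, but the coefficient of $x_3^{-k}$ is nonzero. This is impossible, so the $r_l$ are equal.

It follows that $\lambda_lx_l^{-k}$ does not depend on $l$ whenever $Q_{ij}\ne0$. If this held for two values of $k$, we would have $|x_1|=|x_2|=|x_3|$, which is impossible. ∎

### Proof of Theorem 4.1

(a) Let $f_t=(\bar c_t^X,2\bar c_t^{XY},\bar c_t^Y)$, and let $r_x$ be the constant second moment for the mixture $x$. Then
$$
\sum_{i,j}x^{i+j}\{M_{ij}(0)-r_x\}f_{i,t}f_{j,t}=0.
$$
The matrix $M(0)-r_x\mathbf 1\mathbf 1^\top$ has at least two positive eigenvalues. Its quadratic form vanishes at more than one real projective point, so the third eigenvalue is negative.

The three mixtures thus define nonsingular conics with five points in common. These conics coincide, so Lemma A.4 applies with a nonsingular symmetric $Q$. Nonsingularity forces $i+j=2$. Hence
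$$
2Q_{02}f_{0,t}f_{2,t}+Q_{11}f_{1,t}^2=0,\qquad Q_{02}Q_{11}\ne0,
$$
and $\bar\rho^2$ is a nonzero constant.

(b) If all $\bar c_t$ are proportional, there is nothing to prove. Otherwise, the share curves are continuous and nonconstant, so (a) applies. By continuity, $\bar\rho$ is a constant $\rho$ with $0<|\rho|<1$. Put
$$
\gamma_t=\sqrt{\bar c_t^Y/\bar c_t^X},\qquad b(y)=(1,2\rho y,y^2)^\top,\qquad n(y)=\mathbf 1^\top b(y).
$$
The shares of the mixture $x$ are $b(x\gamma_t)/n(x\gamma_t)$. So $\gamma$ is a Möbius function of the parameter $y$ in Step 1. For each of the three mixtures, the biquadratic
$$
\Phi_h^x(z,y)=b(xz)^\top M(h)b(xy)-r_x(h)n(xz)n(xy)
$$
vanishes at $(\gamma_{t+h},\gamma_t)$. As $h\to0$, it tends to a nonzero multiple of $(z-y)^2$.

Apply Step 3 to the first mixture. In Case B, the three biquadratics are proportional for small $h\ne0$. By Lemma A.4, they are homogeneous in $(z,y)$, necessarily of degree two. They are then reducible, a contradiction.

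So Case A holds. Locally, $\dot\gamma=v(\gamma)=v_0+v_1\gamma+v_2\gamma^2$ with real coefficients, and the flow consists of Möbius maps $T_h$. The identity $\Phi_h^x(T_hy,y)=0$ extends to complex $y$. Let $\zeta$ be a root of $n$ and take $y=\zeta/x$. For small $h$, each of the three numbers $xT_h(\zeta/x)$ is then a root of
$$
z\mapsto b(z)^\top M(h)b(\zeta).
$$
This polynomial has degree at most two, and it is nonzero because $M(h)$ is invertible. So two of the numbers coincide along a sequence $h\to0$, say for $x_1$ and $x_2$.

Differentiating at zero gives $x_1v(\zeta/x_1)=x_2v(\zeta/x_2)$, that is, $v_0x_1x_2=v_2\zeta^2$. Since $0<|\rho|<1$, the number $\zeta^2$ is not real. Hence $v_0=v_2=0$, and $\log\gamma$ is locally affine. By Theorem 3.1(a), it is analytic, so it is affine on $I$.

(c) Let $\bar\rho=\rho$ and $\gamma_{t+h}=e^{\lambda h}\gamma_t$. Define $B(h)$ by
$$
p^\top B(h)b=\frac{p_1b_1}{2\rho^2}-e^{-\lambda h}p_2b_0-e^{\lambda h}p_0b_2.
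$$
This vanishes at $p=b(x\gamma_{t+h})$ and $b=b(x\gamma_t)$, for every $x$. On $\{\mathbf 1^\top b=0\}$, the quadratic form at $h=0$ is $(b_0+b_2)^2/(2\rho^2)-2b_0b_2$. It is positive definite because $\rho^2<1$. Apply Lemma A.3.

(d) Use the Jacobi functions of Example 3.2. For $0<\rho<1$, set
$$
\bar c^X=1+\tfrac\kappa2\,\mathrm{sn},\qquad\bar c^Y=1-\tfrac\kappa2\,\mathrm{sn},\qquad\bar c^{XY}=\rho\,\mathrm{dn}.
$$
Then $\bar\rho=\rho\,\mathrm{dn}/\sqrt{1-\kappa^2\mathrm{sn}^2/4}$ is periodic, nonconstant, and lies in $(0,\rho]$. Define
$$
p^\top B(h)b=\frac{p_1b_1}{4\rho^2}+\mathrm{cn}(h)(p_0-p_2)(b_0-b_2)-\frac{\mathrm{dn}(h)}4(p_0+p_2)(b_0+b_2).
$$
By (7), $a_{t+h}^\top B(h)a_t=0$ for both $x=1$ and $x=-1$. On $\{\mathbf 1^\top b=0\}$, the quadratic form at $h=0$ is $(\rho^{-2}-1)(b_0+b_2)^2/4+(b_0-b_2)^2$, which is positive definite. Apply Lemma A.3. ∎

### Proof of Theorem 5.1

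(a) This follows from Lemmas A.1 and A.2.

(b) Put $p_s=e^{sK^\top}C^\top a_s$ and $q_t=e^{-tK}Da_t$. Equation (4) becomes
$$
p_s^\top q_t=r(s-t),\qquad s\ge t.
$$
This is a Levi-Civita equation (see Aczél, 1966). On a small interval of values of $s$, the translates $r(s-t)$, for $t$ in a small earlier interval, lie in a fixed finite-dimensional space. So do their distributional derivatives in $t$. Hence $r$ locally solves a linear differential equation with constant coefficients, and it is an exponential polynomial on $(0,1)$.

Let $\mathcal P_u=\mathrm{span}\{p_s:s>u\}$. By continuity, $p_u\in\mathcal P_u$. These spaces decrease in $u$. Apart from finitely many points, $I$ therefore splits into finitely many open intervals on which they are constant.

Let $J$ be one such interval, with common space $\mathcal P$. Fix $u\in J$, and choose $s_1,\dots,s_N>u$ such that the $p_{s_l}$ span $\mathcal P$. For $t\in J$ with $t<u$, the vector $b=a_t$ solves the linear system
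$$
e^{tK^\top}C^\top b\in\mathcal P,\qquad p_{s_l}^\top e^{-tK}Db=r(s_l-t),\quad l=1,\dots,N.
$$
Its coefficients and right-hand side are exponential polynomials in $t$. If $b$ solves the homogeneous system at any real $t$, then
$$
b^\top M(0)b=(e^{tK^\top}C^\top b)^\top(e^{-tK}Db)=0,
$$
so $b=0$. The system thus has full column rank for every real $t$.

Cramer's rule, applied to the normal equations, expresses $a_t$ as a ratio of exponential polynomials whose denominator has no real zero. By analyticity, the resulting function does not depend on $u\in J$. Hence $a$ is piecewise analytic, and by (a) a single formula holds on $I$.

(c) For constant $w$, factorization is equivalent to the identities
$$
\mathbb E[V_{t+h}V_t]\,m_{s+h}m_s=\mathbb E[V_{s+h}V_s]\,m_{t+h}m_t
$$
for all admissible $s,t,h$. Each is polynomial in $w$. If they hold on a set of positive measure, they hold for every $w$. All static mixtures of every pair then factorize, and Theorem 4.1(b) applies. ∎

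### Proof of Corollary 6.1

In (a), the shares lie on the line $a^{XY}=-2a^Y$ in the plane $\mathbf 1^\top a=1$. In (b), they lie on a line on which $a^X/a^Y$ is fixed. A line meets $\mathcal E$ in at most two points. By Lemma A.1, the portfolio therefore factorizes if and only if its shares are constant. By (8) and (3), this means that $|k_u|$ is constant in (a) and that $k_u$ is constant in (b). ∎
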